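# Dimension-Free Bounds for the Nearest Neighbor Distance and Risk under Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The expected nearest neighbor distance $Ed_m$ is determined, up to universal constant factors, for every log-concave distribution, every norm, every dimension and every sample size $m$. It is comparable to the sum of two terms: the $1/(2m)$-quantile of the distance between two observations, and the largest expected nearest neighbor distance of a one-dimensional projection. The main step shows that a ball of radius $78r$ around a random observation has, in geometric mean, at least the mass of the heaviest ball of radius $r$. Dimension-free bounds for the finite-sample risk $R_m$ follow, as does the generalized dual Sudakov minoration conjectured by Mendelson, Milman and Paouris.

**Keywords:** Expected nearest neighbor distance, log-concave distribution, mutual information, nearest neighbor rule, small ball probability.

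## 1 Introduction

Let $(X,\theta),(X^{(1)},\theta^{(1)}),\dots,(X^{(m)},\theta^{(m)})$ be independent pairs with a common distribution on $R^d\times\{0,1\}$, where $R^d$ carries an arbitrary norm. The nearest neighbor rule predicts $\theta$ by the label of the training point closest to $X$. Its error probability $R_m$ tends to the limit $R_\infty$ of Cover and Hart [2]. If the posterior probability is Hölder continuous, the speed of convergence is controlled by the distance $d_m=\min_i\|X-X^{(i)}\|$; see Kulkarni and Posner [3].

For bounded support and fixed dimension, the size of $d_m$ is well understood [4], [5]. For unbounded support, Rizk [1] bounded $Ed_m$ on the line by $O(\log m/m)$ for the exponential distribution and by $O(\sqrt{\log m}/m)$ for the normal distribution. The multidimensional bounds in [1] assume that $-\log P(\|X-x\|>\varepsilon)\ge c\varepsilon^df(x)$, where $f$ is the density. This fails at large $\varepsilon$ for exponential coordinates when $d\ge2$ and for normal coordinates when $d\ge3$. Limit theorems in fixed dimension were given by Penrose and Yukich [6] and Liitiäinen [7]. Pronzato and Zhigljavsky [8] treat finite samples from spherically symmetric distributions.

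Both examples in [1] are log-concave. For this class, Bobkov and Madiman [9] showed that the geometric mean of $f(X)$ is within a factor $e^d$ of $\sup f$; see also the rate-distortion bounds in [10]. Such a loss is harmless when $m$ is exponentially large in $d$, but says little about smaller samples.

The closest dimension-free results concern normal distributions. Dereich et al. [11] and Dereich and Lifshits [12] relate random quantization to small ball probabilities in any norm, using Gaussian shift and isoperimetric inequalities. A related covering estimate for log-concave distributions was conjectured by Mendelson, Milman and Paouris [13]. They proved it for Euclidean norms and, up to logarithmic factors, for the maximum norm.

In this paper we treat all log-concave distributions and all norms. Let $r_m$ be the $1/(2m)$-quantile of $\|X-X^{(1)}\|$. Let $\ell_m$ be the largest expected nearest neighbor distance of $\langle u,X\rangle$ over linear functionals $u$ of norm one. Theorem 3.7 states that

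$$c\,(r_m+\ell_m)\le Ed_m\le C\,(r_m+\ell_m),\qquad \ell_m\le Cr_m\log(2m),\tag{1}$$

with universal constants. Thus the logarithmic term in [1] is a one-dimensional effect, and the exponential distribution has the largest possible one. The main step, Theorem 3.5, is the following inequality for the distribution $\mu$ of $X$:

$$E\log\mu(B(X,78r))\ \ge\ \sup_z\log\mu(B(z,r)),\qquad r>0.\tag{2}$$

It also yields the conjecture of [13], of which we know no earlier proof.

The proof of (2) starts from McCann's displacement convexity [14], in the tangent form used by Otto and Villani [16]. The resulting Lemma 3.2 is a many-cell relative of Bobkov's isoperimetric inequality [17]. The new part is Lemma 3.3, which combines an energy increment argument with repeated resampling. Its summation over scales is in the spirit of majorizing measures [18] and of Liu's information-theoretic approach to them [19].

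## 2 Nearest Neighbor Classification

We suppose that $\mu$ has a density, so ties have probability zero. We write $B(x,r)$ for a closed ball and $\|\cdot\|_*$ for the dual norm. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. Let $r_m$ be the smallest number with

$$P\left(\|X-X^{(1)}\|\le r_m\right)=\frac1{2m},$$

and put

$$d_m(u)=\min_{i\le m}|\langle u,X-X^{(i)}\rangle|,\qquad \ell_m=\sup_{\|u\|_*=1}Ed_m(u).$$

With $\eta(x)=P(\theta=1|X=x)$, the infinite-sample risk is $R_\infty=2E[\eta(X)(1-\eta(X))]$.

**Assumption 1.** There are $\lambda>0$ and $0<\alpha\le1$ such that $|\eta(x)-\eta(x')|\le\lambda\|x-x'\|^\alpha$ for all $x,x'$.

The first lemma is standard; compare [1] and [3].

**Lemma 2.1.** Under Assumption 1, $|R_m-R_\infty|\le E\min(1,\lambda d_m^\alpha)$.

**Proof.** If $X'$ is the nearest neighbor of $X$, then $R_m=E[\eta(X)+\eta(X')-2\eta(X)\eta(X')]$. Hence $R_m-R_\infty=E[(1-2\eta(X))(\eta(X')-\eta(X))]$. ∎

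**Lemma 2.2.** We have $P(d_m>r_m)\ge1/2$ and $Ed_m\ge\ell_m$. Moreover, any points $y_1,\dots,y_m$ satisfy $E\min_i\|X-y_i\|\ge r_m/8$.

**Proof.** The first claim is a union bound, and the second follows from $d_m\ge d_m(u)$. Let $a=E\min_i\|X-y_i\|$. By Markov's inequality there are $m$ disjoint sets of diameter at most $8a$ and total mass at least $3/4$. The Cauchy–Schwarz inequality gives $P(\|X-X^{(1)}\|\le8a)\ge9/(16m)$, so $r_m\le8a$. ∎

The difficulty lies in reversing these bounds. The number $r_m$ is defined by the average of $\mu(B(x,r))$ over $x$, and this average may be dominated by rare centers.

## 3 Upper bounds for nearest neighbor distances

In this section we prove (2), and then derive (1) and the bounds for $R_m$.

**Assumption 2.** The density of $\mu$ has the form $e^{-\varphi}$, where $\varphi:R^d\to(-\infty,\infty]$ is convex.

We write $D(\cdot\|\cdot)$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information, and use their standard properties [20]. We need three known facts about log-concave distributions.

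**(F1)** (Prékopa [21].) Marginals, linear images and convolutions are log-concave. The function $x\mapsto\mu(B(x,r))$ is log-concave, and so is $s\mapsto P(h(X)\le s)$ for every convex $h$.

**(F2)** (McCann [14]; see [15, Section 9.4].) Let $\gamma_0,\gamma_1$ be compactly supported distributions with $D(\gamma_i\|\mu)<\infty$. They have a coupling $(X_0,X_1)$ such that the law $\gamma_s$ of $(1-s)X_0+sX_1$ satisfies
$$D(\gamma_s\|\mu)\le(1-s)D(\gamma_0\|\mu)+sD(\gamma_1\|\mu),\qquad 0\le s\le1.$$

**(F3)** (Lovász–Simonovits, Guédon; see [22].) If $K=-K$ is convex and $a\ge1$, then $1-\mu(aK)\le(1-\mu(K))^{(a+1)/2}$.

In Lemmas 3.1–3.4, $\mu$ satisfies Assumption 2 and has compact support $S$. We fix $r>0$ with $\mu(B(0,r))>0$ and put

$$\nu=\mu(\,\cdot\,|B(0,r)),\qquad p=-\log\mu(B(0,r))=D(\nu\|\mu).$$

For $\rho\ge r$ define
$$J(\rho)=\inf_QE[-\log Q(B(X,\rho))],$$
where $Q$ ranges over finitely supported distributions. This is finite because $S$ is compact. Our aim is to show that $J(39r)\le p$.

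**Lemma 3.1.** (a) $E[-\log\mu(B(X,2\rho))]\le J(\rho)$.

(b) Suppose $Y$ takes finitely many values and $P(\|X-\phi(Y)\|>\rho)\le\delta$ for some map $\phi$. Then $J(\rho)\le I(X;Y)+g(\delta)$, where $g$ depends only on $S$, $r$ and the norm, and $g(\delta)\to0$ as $\delta\to0$.

**Proof.** (a) If $x\in B(y,\rho)$, then $B(y,\rho)\subset B(x,2\rho)$. Therefore
$$E\frac{Q(B(X,\rho))}{\mu(B(X,2\rho))}=\sum_yQ(y)\int_{B(y,\rho)}\frac{\mu(dx)}{\mu(B(x,2\rho))}\le1,$$
and Jensen's inequality gives the claim.

(b) Cover $S$ by $N$ balls of radius $r$. Let $A=0$ if $\|X-\phi(Y)\|\le\rho$, and otherwise let $A\in\{1,\dots,N\}$ be the index of a ball containing $X$. Since $P(A\ne0)\le\delta$, the entropy of $A$ is at most some $g(\delta)$ as stated.

Some function $\hat X$ of $(Y,A)$ is always within distance $\rho$ of $X$. Let $Q$ be its law. A distribution carried by $B(x,\rho)$ has relative entropy at least $-\log Q(B(x,\rho))$ with respect to $Q$. Thus $J(\rho)\le I(X;\hat X)\le I(X;Y)+g(\delta)$. ∎

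We shall find a suitable $Y$ by decomposing $\mu$ and $\nu$ simultaneously. A *scheme* consists of:

- finitely many Lipschitz functions $a_y:S\to(0,1]$ with $\sum_ya_y=1$;
- distributions $\nu_y$ with $\sum_y\pi_y\nu_y=\nu$, where $\pi_y=\int a_y\,d\mu$.

Put $\mu_y=a_y\mu/\pi_y$. A *realization* of the scheme is any triple $(X,Y,Z)$ such that $P(Y=y)=\pi_y$ and, given $Y=y$, the variables $X$ and $Z$ have laws $\mu_y$ and $\nu_y$. In particular, $X\sim\mu$ and $\|Z\|\le r$. The numbers $I(X;Y)$ and $I(Z;Y)$ are the same in every realization. The *value* of the scheme is

$$V=\tfrac12I(X;Y)-I(Z;Y)+\inf E\langle\nabla\log a_Y(X),Z\rangle,\tag{3}$$

where the infimum is over realizations. Let $V^*$ be the supremum of $V$ over all schemes. The scheme with one label has value zero, so $V^*\ge0$.

**Lemma 3.2.** Every scheme satisfies $V\le p-\frac12I(X;Y)$.

**Proof.** For each $y$, couple $X_y\sim\mu_y$ and $Z_y\sim\nu_y$ as in (F2). Since $D(\gamma_s\|\mu_y)\ge0$,
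$$E\log\frac{a_y(X_y+s(Z_y-X_y))}{\pi_y}\le D(\gamma_s\|\mu)\le(1-s)D(\mu_y\|\mu)+sD(\nu_y\|\mu),$$
with equality at $s=0$. The function $\log a_y$ is Lipschitz on the convex set $S$, and $X_y$ has a density. We may therefore differentiate at $s=0$ by dominated convergence:
$$E\langle\nabla\log a_y(X_y),Z_y-X_y\rangle\le D(\nu_y\|\mu)-D(\mu_y\|\mu).$$
Multiply by $\pi_y$ and sum. The right side becomes $p+I(Z;Y)-I(X;Y)$. On the left,
$$\sum_y\pi_yE\langle\nabla\log a_y(X_y),X_y\rangle=\int\Big\langle\sum_y\nabla a_y(x),x\Big\rangle\mu(dx)=0.$$
Hence some realization satisfies $E\langle\nabla\log a_Y(X),Z\rangle\le p+I(Z;Y)-I(X;Y)$. Substituting this in (3) proves the lemma. ∎

The next lemma shows that the label of a nearly optimal scheme locates $X$ to within $34r$. The idea is that any correlation between the residual of $X$ and a random linear functional can be transferred, one scale at a time, to the bounded variable $Z$.

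**Lemma 3.3.** $V^*\le p-\frac12J(34r)$.

**Proof.** Fix $\varepsilon>0$ and a scheme with $V\ge V^*-\varepsilon$. By Lemma 3.2, $I(X;Y)\le2(p-V^*+\varepsilon)$. Put
$$\bar X=E(X|Y),\qquad\delta=P(\|X-\bar X\|>34r),$$
and let $L$ be the diameter of $S$. By Lemma 3.1(b), it suffices to prove

$$r\delta\le(2L^2+48)\sqrt\varepsilon\tag{4}$$

and let $\varepsilon\to0$.

*Step 1: splitting the residual into scales.* Choose a finite subset $T$ of the dual unit ball, containing $0$, such that $\max_{t\in T}\langle t,x\rangle\ge\frac{33}{34}\|x\|$ for all $x$. Let $U^*$ be a maximizer for $x=X-\bar X$ when $\|X-\bar X\|>34r$, and let $U^*=0$ otherwise. Then
$$E\langle U^*,X-\bar X\rangle\ge33r\delta,\qquad P(U^*\ne0)=\delta.$$

Call a random variable $U$ *admissible* if $(Y,U)$ has the same law as $(Y,U^*)$. Let $\kappa_y$ be the law of $U^*$ given $Y=y$, and let $T_y$ be its support. For $b>0$, consider maximizing

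$$bE\langle U,X-\bar X\rangle-I(X;U|Y)\tag{5}$$

over admissible $U$. By Appendix A, a maximizer is obtained by drawing $U=t\in T_y$, given $(X,Y)=(x,y)$, with probability

$$c_{y,t}(x)=\frac{\kappa_y(t)e^{b\langle t,x\rangle+\psi_{y,t}}}{\sum_{t'\in T_y}\kappa_y(t')e^{b\langle t',x\rangle+\psi_{y,t'}}},\tag{6}$$

for suitable constants $\psi_{y,t}$ depending on $b$.

Take $b_k=4^{k-1}\sqrt\varepsilon$ for $k\ge1$. For the maximizer at $b=b_k$, write
$$w_k=E\langle U,X-\bar X\rangle,\qquad q_k=I(X;U|Y).$$
We make three comparisons in (5).

- At $b_1$, compare with a $U$ that is conditionally independent of $X$ given $Y$. This gives $q_1\le b_1w_1$. Pinsker's inequality gives $w_1\le L\sqrt{2q_1}$, so $w_1\le2L^2\sqrt\varepsilon$.
- At $b_{k-1}$, compare with the maximizer at $b_k$. This gives $w_k-w_{k-1}\le q_k/b_{k-1}=4q_k/b_k$.
- At $b_n$, compare with $U^*$. This gives $w_n\ge33r\delta-(\log|T|)/b_n$.

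Combining these and letting $n\to\infty$, we obtain

$$33r\delta\le2L^2\sqrt\varepsilon+4\sum_{k\ge1}\frac{q_k}{b_k}.\tag{7}$$

*Step 2: transferring each scale to $Z$.* Put $q_0=0$. We construct laws $\Gamma_0,\Gamma_1,\dots$ of triples $(Y,U,Z)$ such that, under $\Gamma_k$:

- $U$ is admissible;
- $Z$ has law $\nu_y$ given $Y=y$;
- $I(Z;U|Y)\le q_k$.

Let $z_k=E\langle U,Z\rangle$ under $\Gamma_k$. Admissibility implies $|z_k|\le r\delta$.

Under $\Gamma_0$, let $U$ and $Z$ be conditionally independent given $Y$. Suppose $\Gamma_{k-1}$ has been constructed. Form a refined scheme with labels $(y,t)$, $t\in T_y$. Its functions are $a_yc_{y,t}$, with $b=b_k$ in (6). Its distributions are the laws of $Z$ given $(Y,U)=(y,t)$ under $\Gamma_{k-1}$. This is a scheme because $\int a_yc_{y,t}\,d\mu=\pi_y\kappa_y(t)$.

Its value is at most $V^*\le V+\varepsilon$. It therefore has a realization $(X,(Y,U),Z)$ with
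$$\tfrac12I(X;Y,U)-I(Z;Y,U)+E\langle\nabla\log a_Y(X)+\nabla\log c_{Y,U}(X),Z\rangle\le V+2\varepsilon.$$
In this realization $(Y,U,Z)$ has law $\Gamma_{k-1}$, and $(X,Y,Z)$ realizes the original scheme. So (3) gives
$$V\le\tfrac12I(X;Y)-I(Z;Y)+E\langle\nabla\log a_Y(X),Z\rangle.$$
Combining the two inequalities and using the chain rule,

$$\tfrac12q_k-q_{k-1}+E\langle\nabla\log c_{Y,U}(X),Z\rangle\le2\varepsilon.\tag{8}$$

Now, given $(X,Y,U,Z)$, draw a fresh $U'$ with probabilities $c_{Y,t}(X)$, and let $\Gamma_k$ be the law of $(Y,U',Z)$. The variable $U'$ is admissible, and it is conditionally independent of $Z$ given $(X,Y)$. By data processing,
$$I(Z;U'|Y)\le I(X;U'|Y)=q_k.$$
Thus $\Gamma_k$ has the three required properties.

From (6), $\nabla\log c_{y,t}(x)=b_k\big(t-\sum_{t'}c_{y,t'}(x)t'\big)$. The expectation in (8) is therefore $b_kE\langle U-U',Z\rangle=b_k(z_{k-1}-z_k)$, and
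$$z_k-z_{k-1}\ge\frac{q_k/2-q_{k-1}-2\varepsilon}{b_k}.$$
Sum over $k\le n$. Since $b_k=4b_{k-1}$ and $\sum_k2\varepsilon/b_k\le3\sqrt\varepsilon$,

$$2r\delta\ge z_n-z_0\ge\frac14\sum_{k=1}^n\frac{q_k}{b_k}-3\sqrt\varepsilon.\tag{9}$$

Substituting (9) in (7) gives $33r\delta\le32r\delta+(2L^2+48)\sqrt\varepsilon$, which is (4). ∎

Since $V^*\ge0$, we already have $J(34r)\le2p$. The factor $2$ would amount to replacing $m$ by $m^2$. The next lemma removes it.

**Lemma 3.4.** $V^*\ge J(39r)-\frac12J(34r)$.

**Proof.** Fix $0<\varepsilon<1$ and choose $Q$ with $E[-\log Q(B(X,34r))]<J(34r)+\varepsilon$. By moving a little mass to a finite net of $S$, we may assume that $Q(B(x,34r))$ is bounded away from zero on $S$.

Let $\chi$ be a nonincreasing $C^1$ function, equal to $1$ on $(-\infty,0]$ and to $0$ on $[r,\infty)$. For $34r\le\rho\le38r$ and $y$ in the support of $Q$, put
$$k_{y,\rho}(x)=Q(y)\chi(\|x-y\|-\rho),\qquad N_\rho=\sum_yk_{y,\rho}.$$
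Since $Q(B(x,\rho))\le N_\rho(x)\le Q(B(x,\rho+r))$,
$$\int_{34r}^{38r}E[\partial_\rho\log N_\rho(X)]\,d\rho\le G:=J(34r)-J(39r)+\varepsilon.$$
Fix a $\rho$ at which the integrand is at most $G/(4r)$, and consider the scheme
$$a_y=(1-\varepsilon)\frac{k_{y,\rho}}{N_\rho}+\varepsilon Q(y),\qquad\nu_y=\nu.$$

Almost everywhere $\|\nabla k_{y,\rho}\|_*\le\partial_\rho k_{y,\rho}$, so the quotient rule gives $\sum_y\|\nabla a_y\|_*\le2\partial_\rho\log N_\rho$. Every realization therefore satisfies
$$E\langle\nabla\log a_Y(X),Z\rangle\ge-r\int\sum_y\|\nabla a_y\|_*\,d\mu\ge-\frac G2.$$
Also $I(Z;Y)=0$ and $P(\|X-Y\|>39r)\le\varepsilon$. By Lemma 3.1(b), $V^*\ge\frac12(J(39r)-g(\varepsilon))-\frac12G$. Let $\varepsilon\to0$. ∎

**Theorem 3.5.** Under Assumption 2, inequality (2) holds for every dimension, every norm and every $r>0$.

**Proof.** Fix $z$ with $\mu(B(z,r))>0$, and translate so that $z=0$. If the support is compact, Lemmas 3.3 and 3.4 give $J(39r)\le p$, and Lemma 3.1(a) gives the result.

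In general, apply this to $\mu_n=\mu(\,\cdot\,|B(0,n))$ for $n\ge r$. Since $\mu_n\le\mu/\mu(B(0,n))$, with equality on $B(0,r)$,
$$\int-\log\mu(B(x,78r))\,\mu_n(dx)\le-\log\mu(B(0,r)).$$
Let $n\to\infty$ and use monotone convergence. ∎

To pass from typical centers to the expectation of $d_m$, we need a one-dimensional estimate. It is proved in Appendix B by the method of [1].

**Lemma 3.6.** Let Assumption 2 hold, let $\|u\|_*=1$, and let $M$ be the supremum of the density of $\langle u,X\rangle$. Then, for all $\rho>0$,
$$P(d_m(u)>\rho)\le\frac2{mM\rho},\qquad Ed_m(u)\le\frac{C\log(2m)}{mM},\qquad\frac1{mM}\le4r_m.$$

**Theorem 3.7.** Under Assumption 2, the following hold for every dimension, every norm and every $m\ge1$.

(a) $Ed_m\asymp r_m+\ell_m$, and $\ell_m\le Cr_m\log(2m)$.

(b) $P(d_m>r_m)\ge1/2$, and $P(d_m>sr_m)\le C/s$ for all $s>0$.

(c) For $0<\alpha<1$, $\ \frac12r_m^\alpha\le Ed_m^\alpha\le Cr_m^\alpha/(1-\alpha)$.

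**Proof.** The lower bounds follow from Lemma 2.2, and the bound for $\ell_m$ from Lemma 3.6.

*Step 1: a convex set that is easy to cover.* The law $\tilde\mu$ of $W=X-X^{(1)}$ is symmetric and log-concave. Hence $h(x)=-\log\tilde\mu(B(x,78r_m))$ is even and convex, and Theorem 3.5 gives $Eh(W)\le\log(2m)$. The set
$$K=\{x:h(x)\le\log(2m)\}$$
is compact, convex and symmetric.

The distribution function $F$ of $h(W)$ is log-concave, and $F(h(W))$ is stochastically at least as large as a uniform variable. By Jensen's inequality,
$$\log\tilde\mu(K)\ge\log F(Eh(W))\ge E\log F(h(W))\ge-1.$$
So some translate of $K$ has $\mu$-mass at least $1/e$. After translating $\mu$, (F3) gives

$$P(X\notin aK)\le e^{-a/5},\qquad a\ge1.\tag{10}$$

Let $N(\tau)$ be the largest number of points of $K$ with mutual distances greater than $\tau$, and put $\rho_0=156r_m$. Balls of radius $\rho_0/2$ centered in $K$ have $\tilde\mu$-mass at least $1/(2m)$. Therefore $N(\rho_0)\le2m$.

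*Step 2: the width of $K$ about a line.* Let $x_1\in K$ have the largest norm, and put $v=x_1/\|x_1\|$. Choose $u$ with $\|u\|_*=\langle u,v\rangle=1$. Put
$$x^\perp=x-\langle u,x\rangle v,\qquad w=\max_{x\in K}\|x^\perp\|\le2\|x_1\|.$$

Suppose $w>0$, and let the maximum be attained at $x_2$. Then $x_2^\perp\in2K$. A vector $x=\beta_1x_1+\beta_2x_2^\perp$ has $|\beta_1|=|\langle u,x\rangle|/\|x_1\|$ and $|\beta_2|=\|x^\perp\|/w$, and both are at most $2\|x\|/w$. Thus $K$ contains the disc of radius $w/6$ in the plane spanned by $x_1$ and $x_2^\perp$.

Let $4\rho_0\le\tau\le w/2$. By comparison of areas, the disc of radius $\tau/4$ contains at least $(\tau/(8\rho_0))^2$ points with mutual distances greater than $2\rho_0$. Form the midpoints of these points with the $N(\tau)$ points of a largest $\tau$-separated subset of $K$. The midpoints lie in $K$ and have mutual distances greater than $\rho_0$. Hence

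$$N(\tau)\le2m(8\rho_0/\tau)^2,\qquad4\rho_0\le\tau\le w/2.\tag{11}$$

*Step 3: the tail of $d_m$.* We claim that, for $s\ge2$,

$$P(d_m>s\rho_0)\le\frac{C\log^2s}{s^2}+P\left(d_m(u)>s\rho_0/3\right).\tag{12}$$

Put $\rho=s\rho_0$ and $a=30\log s$.

First suppose $\rho\le aw$, and let $\tau=\rho/(2a)$. The set $aK$ can be partitioned into at most $N(\tau)$ sets of diameter at most $\rho$. As in [3], a set of mass $q$ contains $X$ but no training point with probability $q(1-q)^m\le1/m$. If $\tau\ge4\rho_0$, then (10) and (11) give
$$P(d_m>\rho)\le s^{-6}+2(16a/s)^2.$$
If $\tau<4\rho_0$, the right side exceeds $1$. So (12) holds in this case.

Now suppose $\rho>aw$. Let $X''$ be the training point that attains $d_m(u)$. Then
$$d_m\le d_m(u)+\|X^\perp\|+\|(X'')^\perp\|.$$
By (10), $P(\|X^\perp\|>\rho/3)\le e^{-a/15}=s^{-2}$. On a line, a point is the nearest neighbor of at most two others. Exchangeability of the $m+1$ observations therefore gives $P(\|(X'')^\perp\|>\rho/3)\le2s^{-2}$, as in Stone's lemma [4]. This proves (12).

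Integrating (12) gives $Ed_m\le Cr_m+3\ell_m$, which proves (a). Part (b) follows from (12) and Lemma 3.6, and (c) follows by integrating (b). ∎

By part (b) and Lemma 2.2, the median of $d_m$ is at most a universal multiple of the mean distance to the best possible set of $m$ reference points. Log-concavity cannot be omitted: for an equal mixture of $N(0,1)$ and $N(0,\varepsilon^2)$, the number $r_2$ tends to zero with $\varepsilon$, while $Ed_2$ does not.

**Theorem 3.8.** Let Assumption 1 hold. Put $\Phi_m(\mu)=r_m^\alpha/(1-\alpha)$ if $\alpha<1$, and $\Phi_m(\mu)=r_m+\ell_m$ if $\alpha=1$. Under Assumption 2,
$$|R_m-R_\infty|\le C\lambda\Phi_m(\mu).$$
If instead $\mu=\sum_lp_l\mu_l$ is a finite mixture of distributions satisfying Assumption 2, for instance the class-conditional ones, then
$$|R_m-R_\infty|\le\sum_lp_l\left(C\lambda\Phi_{m_l}(\mu_l)+e^{-mp_l/8}\right),\qquad m_l=\lceil mp_l/2\rceil.$$

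**Proof.** The first bound follows from Lemma 2.1 and Theorem 3.7. For the second, suppose $X$ comes from component $l$. By Chernoff's bound, at least $m_l$ training points come from that component, except with probability at most $e^{-mp_l/8}$. Bound $d_m$ by the distance to the nearest of the first $m_l$ of them, and apply the same two results. ∎

For the Euclidean norm, $r_m$ can be read from the covariance matrix. The formula is the classical reverse water-filling formula for normal sources [20].

**Corollary 3.9.** Let Assumption 2 hold, let the norm be Euclidean, and let $\sigma_1^2\ge\dots\ge\sigma_d^2$ be the covariance eigenvalues. Define $\gamma\in(0,\sigma_1^2]$ and $\Delta_m>0$ by
$$\prod_i\max(1,\sigma_i^2/\gamma)=m^2,\qquad\Delta_m^2=\sum_i\min(\sigma_i^2,\gamma).$$
Then $r_m\asymp\Delta_m$, and
$$c\Delta_m\le Ed_m\le C\Delta_m+C\sigma_1\frac{\log(2m)}m.$$

The proof is in Appendix C.

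**Example 1:** Let $X$ have independent standard exponential coordinates, and use the maximum norm. Then $P(\|X-X^{(1)}\|\le r)=(1-e^{-r})^d$.

For $d=1$, the spacings of the $m+1$ observations are independent exponentials with rates $m,\dots,1$. Hence
$$Ed_m=\frac1{m+1}\Big(1+\frac1m+\sum_{j=1}^{m-1}\frac1{2j+1}\Big)\sim\frac{\log m}{2m}\sim r_m\log m.$$
So the logarithm in (1) is attained.

For $d\ge2$, each $\langle u,X\rangle$ with $\|u\|_*=1$ has variance at most $1$. A density bounded by $M$ has variance at least $1/(12M^2)$, so Lemma 3.6 gives $\ell_m\le C\log(2m)/m\le Cr_m$. Therefore, uniformly in $d\ge2$ and $m\ge1$,
$$Ed_m\asymp-\log\left(1-(2m)^{-1/d}\right).$$

**Example 2:** Let $X$ be standard normal, or any log-concave vector with identity covariance, and use the Euclidean norm. Then $\gamma=m^{-2/d}$. For all $d\ge2$ and $m\ge1$, Corollary 3.9, Lemma 2.1 and Jensen's inequality give
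$$Ed_m\asymp\sqrt d\,m^{-1/d},\qquad|R_m-R_\infty|\le C\lambda\left(\sqrt d\,m^{-1/d}\right)^\alpha.$$

Finally, Theorem 3.5 has a consequence in convex geometry. For $q\ge1$, let $Z_q(\mu)$ be the convex body with support function $u\mapsto(E|\langle u,X\rangle|^q)^{1/q}$.

**Corollary 3.10.** Let $\mu$ be symmetric and satisfy Assumption 2. If $q\ge1$ and $\mu(B(0,r))\ge e^{-q}$, then $Z_q(\mu)$ contains at most $e^{8q}$ points with mutual distances greater than $624r$.

The proof is in Appendix D. The choice $r=2E\|X\|$ gives the generalized dual Sudakov minoration conjectured in [13].

**Conclusion.** For log-concave distributions, the typical nearest neighbor distance is given by a single quantile of the distance between two observations. This holds up to universal constants for all norms, dimensions and sample sizes. The tails add to the expectation only through one-dimensional projections, and by at most a factor of order $\log(2m)$. The estimates for $d_m$ are two-sided. Those for $R_m-R_\infty$ are upper bounds, and we do not claim that they are sharp.

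## Appendix

**A. Proof that (6) maximizes (5).** This is the standard solution of an entropic transport problem. For fixed $y$, consider the function
$$\psi\mapsto\int\log\sum_{t\in T_y}\kappa_y(t)e^{b\langle t,x\rangle+\psi_t}\,\mu_y(dx)-\sum_{t\in T_y}\kappa_y(t)\psi_t.$$
It is unchanged when a constant is added to $\psi$. On the hyperplane $\sum_t\kappa_y(t)\psi_t=0$ it is at least $\max_t\psi_t$ minus a constant, so it attains its minimum. The vanishing of the gradient there says that $\int c_{y,t}\,d\mu_y=\kappa_y(t)$. Thus (6) defines an admissible variable.

For any admissible $U$, the mean relative entropy of its law given $(X,Y)$, with respect to (6), equals
$$I(X;U|Y)-E\log\frac{c_{Y,U}(X)}{\kappa_Y(U)}=I(X;U|Y)-bE\langle U,X-\bar X\rangle+\text{const}.$$
The constant depends only on the laws of $(X,Y)$ and $(Y,U)$, which are fixed. The expression is nonnegative and vanishes for (6). ∎

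**B. Proof of Lemma 3.6.** Let $f$ and $F$ be the density and distribution function of $\langle u,X\rangle$. The last inequality of the lemma follows from
$$\frac1{2m}\le P(|\langle u,X-X^{(1)}\rangle|\le r_m)\le2Mr_m.$$

The function $f\circ F^{-1}$ is concave, because its derivative is $(\log f)'\circ F^{-1}$. Hence $f(F^{-1}(s))\ge M\min(s,1-s)$. Let $\zeta$ have density $f_0(x)=e^{-|x|}/2$ and distribution function $F_0$. Since $f_0=\min(F_0,1-F_0)$, the map $F^{-1}\circ F_0$ is $1/M$-Lipschitz. It therefore suffices to prove the first two inequalities for the nearest neighbor distance $d_m^0$ of $\zeta$, with $M$ replaced by $1$.

We have $P(|\zeta-x|>\rho)\le e^{-\rho f_0(x)}$, which is the hazard inequality used in [1]. Indeed, if $\rho\le2|x|$, then $f_0\ge f_0(x)$ on an interval of length $\rho$ with endpoint $x$. Otherwise the probability is at most $P(|\zeta|>\rho/2)=e^{-\rho/2}$. Consequently,
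$$P(d_m^0>\rho)\le\int f_0e^{-m\rho f_0}dx=2\int_0^{1/2}e^{-m\rho s}ds\le\frac2{m\rho}.$$
The nearest neighbor distances of $m+1$ points on a line sum to at most twice their range. The expected range is at most $2(1+\log(m+1))$, so exchangeability gives the bound for the mean. ∎

**C. Proof of Corollary 3.9.** Choose coordinates in which $X$ is centered and has diagonal covariance. As in Example 1, $\ell_m\le C\sigma_1\log(2m)/m$. It remains to show that $r_m\asymp\Delta_m$.

*Upper bound.* For each $i$ with $\sigma_i^2>\gamma$, observe $X_i$ plus independent normal noise of variance $\sigma_i^2\gamma/(\sigma_i^2-\gamma)$. Call the observation $Y$. Since normal distributions maximize entropy for given variances, $I(X;Y)\le\log m$. Linear estimation of $X$ from $Y$ has mean square error $\Delta_m^2$. A conditionally independent copy $X^*$ of $X$ given $Y$ therefore satisfies
$$I(X;X^*)\le\log m,\qquad E\|X-X^*\|\le\sqrt2\,\Delta_m.$$

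Let $W=X-X^{(1)}$. The function $F(s)=P(\|W\|\le s)$ is log-concave, so $F(s)\le e^{\beta(s-r_m)}/(2m)$ for all $s$ and some $\beta>0$. Hence
$$Ee^{-2\beta\|W\|}=2\beta\int_0^\infty e^{-2\beta s}F(s)\,ds\le\frac{e^{-\beta r_m}}m.$$
The variational formula for relative entropy now gives
$$\log m\ge I(X;X^*)\ge-2\beta E\|X-X^*\|+\log m+\beta r_m.$$
Thus $r_m\le2\sqrt2\,\Delta_m$.

*Lower bound.* Some ball of radius $r_m$ has $\mu$-mass at least $1/(2m)$. Given $X$, now draw $X^*$ from $\mu$ conditioned on $B(X,78r_m)$. By Theorem 3.5,
$$I(X;X^*)\le E[-\log\mu(B(X,78r_m))]\le\log(2m).$$
The errors $e_i=E(X_i-X_i^*)^2$ have sum at most $(78r_m)^2$.

By the slicing theorem of Klartag and Lehec [23], a log-concave density on $R^k$ with covariance $\Sigma$ is bounded by $C^k(\det\Sigma)^{-1/2}$. So for any set $A$ of coordinates, the differential entropy of $(X_i)_{i\in A}$ is at least $\sum_{i\in A}\log(\sigma_i/C)$. Its conditional entropy given $X^*$ is at most $\frac12\sum_{i\in A}\log(2\pi e\,e_i)$. Hence
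$$\prod_{i\in A}(c\sigma_i^2/e_i)\le4m^2.$$

Put $y_i=\min(\sigma_i^2,4e_i/c)$ and take $A=\{i:y_i<\sigma_i^2\}$. Whether or not $A$ is empty, we obtain $\prod_i(\sigma_i^2/y_i)\le m^2$. The function $y+\gamma\log(\sigma_i^2/y)$ on $(0,\sigma_i^2]$ is smallest at $y=\min(\sigma_i^2,\gamma)$. Summing over $i$ gives $\Delta_m^2\le\sum_iy_i\le Cr_m^2$. ∎

**D. Proof of Corollary 3.10.** The set $K=\{x:\mu(B(x,78r))\ge e^{-8q}\}$ is closed and convex. It contains at most $e^{8q}$ points with mutual distances greater than $156r$. It suffices to show that $Z_q(\mu)\subset4K$.

Fix $u\ne0$, put $\xi=\langle u,X\rangle$, and choose $a>0$ with $P(\xi\ge a)=e^{-2q}$. By symmetry and log-concavity of the tail, $P(|\xi|\ge sa)\le e^{-qs}$ for $s\ge1$. Integrating gives $(E|\xi|^q)^{1/q}\le2a$.

Let $\mu'$ be the log-concave distribution proportional to $\exp\big(-4q(1-\langle u,x\rangle/a)_+\big)\mu(dx)$. Its normalizing constant lies in $[e^{-2q},1]$. Therefore
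$$\mu'\le e^{2q}\mu,\qquad\mu'(B(0,r))\ge\tfrac12e^{-5q}\ge e^{-6q}.$$
Let $v$ be the mean of $\mu'$. From $D(\mu'\|\mu)\ge0$ we get $\int(1-\langle u,x\rangle/a)_+\,\mu'(dx)\le1/2$, so $\langle u,v\rangle\ge a/2$.

By Theorem 3.5, (F1) and Jensen's inequality, $\mu'(B(v,78r))\ge e^{-6q}$. Hence $v\in K$. The support function of $K$ at $u$ is therefore at least $\frac14(E|\xi|^q)^{1/q}$, as required. ∎
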